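# Covering the Complement of a Polyhedron: A Short Proof via Constraint Slacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the Complement Shake-and-Bake algorithm of Chan, Diamant and Mahmood covers the complement of a bounded polyhedron. The proof rests on one inequality, which bounds a step of the boundary chain from below by the slacks of the constraints. Applying it three times shows that the limiting probability of every exterior set of positive volume exists and is positive. The argument uses no stationary distribution and cites no convergence theorem.

## 1 Introduction

Markov Chain Monte Carlo (MCMC) methods are a standard way to draw points from a high-dimensional convex set. Hit-and-Run samples the interior (Smith, 1984), while Shake-and-Bake (SB) samples the boundary (Boender et al., 1991; Dieker and Vempala, 2015). Chan et al. (2020) turned SB into a sampler for the complement of a polyhedron by stepping backwards along each proposed direction. Their main theorem says that every exterior set of positive volume has positive limiting probability.

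Convergence of the boundary chain has been studied separately. Boender et al. (1991) proved that SB converges to the uniform distribution. Comets et al. (2009) verified Doeblin's condition for rejection-free stochastic billiards in bounded domains with Lipschitz, almost everywhere $C^1$ boundary. Janković et al. (2026) treated a billiard extension of SB by combining reversibility and irreducibility with a general ergodic theorem.

In this paper, we prove the coverage theorem directly, without any of these results.

### 1.1 Motivating task

Chan et al. (2020) use exterior samples as negative examples for a classifier of feasibility. Coverage guarantees that no exterior region is left out of the training distribution.

Their proof, in the version of March 27, 2020, has three layers. It imports the convergence of SB and a geometric lemma from Boender et al. (1991). It then builds nested sets of boundary points, directions and step lengths that lead into an open convex target. Finally, it handles a general target by placing a ball inside it. This last step does not apply to sets with empty interior, such as the exterior points whose first coordinate is irrational. We seek an argument that avoids these layers and treats all measurable targets at once.

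### 1.2 Contributions

Our key observation is that one SB step is bounded below by a combination of the constraint slacks, and that the same bound can then be applied to the slacks themselves. This gives the existence and the positivity of the limit together. We need no reversibility, stationary distribution, shrunken facets or reduction to open sets. The proof covers the Original, Limping and Running variants simultaneously.

Several ingredients are borrowed. The closing contraction is the classical argument of Markov and Doeblin (see Doob, 1953), and lower bounds of the form "function times measure" are standard (Nummelin, 1984). The solid-angle formula appears in Comets et al. (2009). Routing through an auxiliary facet is used by Janković et al. (2026) and, as we recall it, in the multi-step density bound of Boender et al. (1991). Restricting attention to one violated constraint is due to Chan et al. (2020). We were unable to check the proof in their journal version, which we recall merges direction and scale into one displacement, so we claim no novelty for Step 1 below. Our contribution is the iteration on slacks in Step 2 and the short complete proof that results.

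## 2 Preliminaries

Let $\mathcal X=\{\mathbf x\in\mathbb R^n \mid \mathbf a_m^{\mathsf T}\mathbf x\le b_m,\ 1\le m\le M\}$. As in the proof of Chan et al. (2020), $\mathcal X$ is bounded and full-dimensional and has no redundant constraints. We take $n\ge2$ and treat $n=1$ in Remark 3. Scale the constraints so that $\|\mathbf a_m\|=1$, let $D$ be the diameter of $\mathcal X$, and define the slacks and open facets

$$s_m(\mathbf x):=b_m-\mathbf a_m^{\mathsf T}\mathbf x,\qquad \mathcal F_m:=\{\mathbf w \mid s_m(\mathbf w)=0,\ s_k(\mathbf w)>0\ \ \forall k\ne m\}.$$

Each $\mathcal F_m$ has positive surface area. Boundedness gives $M\ge n+1\ge3$. It also gives

$$\delta:=\min_{\mathbf x\in\mathcal X}\sum_j s_j(\mathbf x)>0,$$

because if all slacks vanished at one point, $\mathcal X$ would be a cone with that apex.

The state space of SB is $\mathcal S:=\bigcup_m\mathcal F_m$. From $\mathbf w\in\mathcal F_i$, the chain draws a unit vector $\mathbf r$ with $\mathbf a_i^{\mathsf T}\mathbf r<0$ from a density $p_{\mathbf r}(\mathbf r|\mathbf w)$. It proposes the point $\mathbf y$ where the ray from $\mathbf w$ along $\mathbf r$ leaves $\mathcal X$, and moves there with probability $p_{\mathbf w}(\mathbf y|\mathbf w)$. Almost surely $\mathbf y\in\mathcal S$, since the directions that end on two facets lie in finitely many hyperplanes.

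For $\mathbf y\in\mathcal F_j$, the cosines of the angles of departure and arrival are

$$\cos\phi=\frac{s_i(\mathbf y)}{\|\mathbf y-\mathbf w\|},\qquad \cos\phi'=\frac{s_j(\mathbf w)}{\|\mathbf y-\mathbf w\|}.$$

The Original SB, which is the variant adopted by Chan et al. (2020), has uniform $p_{\mathbf r}$ and $p_{\mathbf w}=\cos\phi/(\cos\phi+\cos\phi')\ge\frac12\cos\phi$. The Limping SB has uniform $p_{\mathbf r}$ and $p_{\mathbf w}=\cos\phi$. The Running SB has $p_{\mathbf r}\propto\cos\phi$ and $p_{\mathbf w}=1$. In each case there is a constant $\kappa>0$ such that

$$p_{\mathbf r}(\mathbf r|\mathbf w)\,p_{\mathbf w}(\mathbf y|\mathbf w)\ge\kappa\cos\phi \tag{1}$$

whenever $\mathbf w,\mathbf y\in\mathcal S$ lie on different facets. This is all that we assume about the variant. In particular, $p_{\mathbf r}>0$ for almost every inward direction.

We write $Tf(\mathbf w):=\mathbb E[f(\mathbf w_1)\mid\mathbf w_0=\mathbf w]$ for the transition operator, $\nu(f):=\int f\,d\nu$ for integrals, and $\mu_n$ for Lebesgue measure. All sampling densities and move probabilities are jointly Borel measurable.

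## 3 Covering the complement of a polyhedron

The sampler of Chan et al. (2020) adds one output to each SB iteration.

**Algorithm 1** Complement Shake-and-Bake

**Require:** An initial point $\mathbf w_0\in\mathcal S$ and a scale density $p_\xi$ on $(0,\infty)$. For $N=0,1,2,\dots$:

1. Draw $\mathbf r_N\sim p_{\mathbf r}(\cdot|\mathbf w_N)$ and $\xi_N\sim p_\xi(\cdot|\mathbf r_N,\mathbf w_N)$.
2. Output $\mathbf x_N=\mathbf w_N-\xi_N\mathbf r_N$.
3. Let $\mathbf y$ be the exit point from $\mathbf w_N$ along $\mathbf r_N$. Set $\mathbf w_{N+1}=\mathbf y$ with probability $p_{\mathbf w}(\mathbf y|\mathbf w_N)$, and $\mathbf w_{N+1}=\mathbf w_N$ otherwise.

The following is their Theorem 1. We make explicit the necessary condition $\mu_n(\mathcal A)>0$, which they impose in their proof.

**Theorem 1.** *Suppose that $p_\xi(\xi|\mathbf r,\mathbf w)>0$ for all $\xi>0$ and all $\mathbf r,\mathbf w$. For every initial point $\mathbf w_0\in\mathcal S$ and every measurable $\mathcal A\subset\mathbb R^n\setminus\mathcal X$ with $\mu_n(\mathcal A)>0$, the limit below exists and satisfies*

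$$\lim_{N\to\infty}\mathbb P\{\mathbf x_N\in\mathcal A\mid\mathbf w_0\}>0.$$

*Proof.* Let $h_N(\mathbf w):=\mathbb P\{\mathbf x_N\in\mathcal A\mid\mathbf w_0=\mathbf w\}$, so that $h_{N+1}=Th_N$ by the Markov property.

*Step 1: $h_0$ is positive on some facet.* Given $\mathbf w_0=\mathbf w\in\mathcal F_m$, polar coordinates about $\mathbf w$ show that $\mathbf x_0=\mathbf w-\xi\mathbf r$ has density $p_{\mathbf r}\,p_\xi\,\xi^{1-n}$. This density is positive almost everywhere on the half-space $\{s_m<0\}$. These $M$ half-spaces cover $\mathcal A$, so one of them meets $\mathcal A$ in positive volume. For that $m$, we have $h_0>0$ on $\mathcal F_m$.

*Step 2: three steps reach every facet.* Let $\mathbf w\in\mathcal F_i$ and $j\ne i$. The cone with apex $\mathbf w$ over a surface element $d\mathbf y$ of $\mathcal F_j$ has volume $\frac1n s_j(\mathbf w)\,d\mathbf y=\frac1n\|\mathbf y-\mathbf w\|^n d\mathbf r$, where $d\mathbf r$ is its solid angle. By (1), the density of a move to $\mathbf y\in\mathcal F_j$ is therefore

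$$p_{\mathbf r}\,p_{\mathbf w}\,\frac{s_j(\mathbf w)}{\|\mathbf y-\mathbf w\|^{n}}\ \ge\ \frac{\kappa}{D^{n+1}}\,s_i(\mathbf y)\,s_j(\mathbf w).$$

Let $\nu_j$ be the measure on $\mathcal F_j$ with the positive density $\kappa D^{-n-1}\min_{k\ne j}s_k(\mathbf y)$. For every bounded measurable $f\ge0$, we obtain

$$Tf\ \ge\ \sum_j\nu_j(f)\,s_j\qquad\text{on }\mathcal S, \tag{2}$$

where the term of the current facet may be included because its slack is zero. The slacks are themselves non-negative on $\mathcal S$, so we can apply (2) twice more:

$$T^3f\ \ge\ \sum_{j,k,m}s_j\;\nu_j(s_k)\,\nu_k(s_m)\;\nu_m(f).$$

Now $\nu_j(s_k)>0$ whenever $j\ne k$. Since $M\ge3$, every pair $j,m$ admits an index $k\notin\{j,m\}$. Hence $c:=\min_{j,m}\sum_k\nu_j(s_k)\nu_k(s_m)>0$, and

$$T^3f\ \ge\ \nu(f),\qquad\text{where }\nu:=c\,\delta\sum_m\nu_m. \tag{3}$$

Taking $f=1$ shows that $\epsilon:=\nu(\mathcal S)\in(0,1]$.

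*Step 3: the limit.* Let $\ell_N:=\inf h_N$ and $u_N:=\sup h_N$. Because $T$ averages, the intervals $[\ell_N,u_N]$ are nested. Applying (3) to $h_N-\ell_N$ and to $u_N-h_N$ gives

$$(1-\epsilon)\ell_N+\nu(h_N)\ \le\ h_{N+3}\ \le\ (1-\epsilon)u_N+\nu(h_N).$$

Thus $u_{N+3}-\ell_{N+3}\le(1-\epsilon)(u_N-\ell_N)$, and the intervals shrink to a single point $L$. For every $\mathbf w_0$, it follows that $h_N(\mathbf w_0)\to L\ge\ell_3\ge\nu(h_0)$. Finally, $\nu(h_0)>0$ by Step 1, since $\nu$ gives positive mass to every facet. □

The application to classification needs a limiting distribution whose support contains the whole complement. The same proof supplies it, together with a rate.

**Proposition 1.** *Under the hypotheses of Theorem 1, there is a probability measure $\mathbb Q$ on $\mathbb R^n\setminus\mathcal X$, with the same null sets there as $\mu_n$, such that for all $\mathbf w_0$, $N$ and measurable $\mathcal A\subset\mathbb R^n\setminus\mathcal X$,*

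$$\big|\mathbb P\{\mathbf x_N\in\mathcal A\mid\mathbf w_0\}-\mathbb Q(\mathcal A)\big|\le(1-\epsilon)^{\lfloor N/3\rfloor}.$$

*Proof.* If $\mu_n(\mathcal A)=0$, then every $h_N$ vanishes and we set $\mathbb Q(\mathcal A)=0$. Otherwise, set $\mathbb Q(\mathcal A)=L>0$. Both $L$ and $h_N(\mathbf w_0)$ lie in $[\ell_N,u_N]$, which gives the bound. The constant $\epsilon$ does not depend on $\mathcal A$, so $\mathbb Q$ is a uniform limit of probability measures and is itself one. □

Three remarks confirm that no case of the original theorem is lost.

**Remark 1 (other variants).** The earlier proof takes as given that $\mathbb P\{\mathbf w_N\in\mathcal B\mid\mathbf w_0\}\to\pi(\mathcal B)$ for all Borel $\mathcal B$, where $\pi$ gives positive mass to every facet. If this is granted, Step 1 alone proves Theorem 1, because $h_N(\mathbf w_0)=T^Nh_0(\mathbf w_0)\to\pi(h_0)>0$. That argument requires only $p_{\mathbf r}>0$ in place of (1). Steps 2 and 3 are what remove the dependence on the convergence theorem.

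**Remark 2 (counting accepted moves).** The pseudocode of Chan et al. (2020) advances its counter only when a move is accepted. Suppose that $\mathbf x_N$ is read as the output of the $N$-th accepted iteration, and let $\alpha(\mathbf w)\in(0,1]$ be the overall acceptance probability at $\mathbf w$. The resulting process is Algorithm 1 with direction density $p_{\mathbf r}p_{\mathbf w}/\alpha(\mathbf w)$ and move probability one. It satisfies (1) with the same $\kappa$, so Theorem 1 holds under this reading too.

**Remark 3 (dimension one).** When $n=1$, the Original SB moves with probability $1/2$, so $\mathbf w_N$ is uniform on the two endpoints for all $N\ge1$. Step 1 then proves the theorem. A rejection-free chain alternates between the endpoints, and the limit need not exist.

## 4 Conclusion

We proved that Complement Shake-and-Bake covers the complement of a polyhedron using only polar coordinates, the volume of a cone, and the existence of a third facet. The slack inequality (2) replaces both the set constructions and the convergence theory behind the earlier proof. It also yields geometric convergence that is uniform over starting points and target sets. The constant $\epsilon$ can be very small in high dimension, so this is not a practical mixing-time bound.

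## References

Boender, C.G.E., Caron, R.J., McDonald, J.F., Rinnooy Kan, A.H.G., Romeijn, H.E., Smith, R.L., Telgen, J., Vorst, A.C.F., 1991. Shake-and-bake algorithms for generating uniform points on the boundary of bounded polyhedra. Operations Research 39, 945–954.

Chan, T.C.Y., Diamant, A., Mahmood, R., 2020. Sampling from the complement of a polyhedron: An MCMC algorithm for data augmentation. Preprint of March 27, 2020; journal version in Operations Research Letters 48.

Comets, F., Popov, S., Schütz, G.M., Vachkovskaia, M., 2009. Billiards in a general domain with random reflections. Archive for Rational Mechanics and Analysis 191, 497–537.

Dieker, A.B., Vempala, S.S., 2015. Stochastic billiards for sampling from the boundary of a convex set. Mathematics of Operations Research 40, 888–901.

Doob, J.L., 1953. Stochastic Processes. John Wiley & Sons.

Janković, I., Chalkis, A., Tsigaridas, E., Fisikopoulos, V., 2026. The Billiard Shake-and-Bake algorithm for uniform sampling on the boundary of convex polytopes. arXiv preprint arXiv:2612.10874.

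Nummelin, E., 1984. General Irreducible Markov Chains and Non-Negative Operators. Cambridge University Press.

Smith, R.L., 1984. Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions. Operations Research 32, 1296–1308.
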